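# A DARLING–ERDŐS BOUND UNDER ARBITRARY GAUSSIAN CORRELATION, WITH APPLICATIONS TO TESTING NESTED GENE-SETS

Claude

*Autonomous unpublished manuscript*

The two-sample statistic of Chen and Qin may be used however large the dimension is. We ask what it costs to choose the dimension after seeing the data, by reporting the smallest $P$-value along a prespecified chain of nested gene-sets. For exact $P$-values of sums of squares of arbitrarily correlated normal variables, we prove a nonasymptotic bound that has a sharp leading constant and does not involve the number of sets. As the logarithmic range $L$ of the standard deviations diverges, independent genes are least favorable, so the Darling–Erdős critical value is asymptotically valid for every covariance matrix. We transfer the result to the Chen–Qin statistic with multiplier $P$-values, for samples of comparable sizes with bounded kurtosis in all directions. The family-wise error rate is asymptotically controlled if $L=O(n^{1/9})$ and either $L\to\infty$ or the largest set satisfies Chen and Qin's trace condition.

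*Key words and phrases.* Adaptive Neyman test, Gaussian correlation inequality, gene-set testing, large $p$ small $n$, multiple comparison.

## 1. Introduction

In many high-dimensional studies the number of variables to be tested is the analyst's choice. A gene ontology term sits inside broader terms, and a list of genes ranked by an earlier study can be cut at any length. Either situation gives a chain of nonempty gene-sets $\mathcal S_1\subset\cdots\subset\mathcal S_q\subset\{1,\ldots,p\}$. For two populations with means $\mu_1$ and $\mu_2$, the hypotheses are

$$H_{0k}:\ \mu_{1l}=\mu_{2l}\ \text{ for all } l\in\mathcal S_k,\qquad k=1,\ldots,q.\tag{1.1}$$

Chen and Qin (2010) give a test for one such hypothesis that needs no relation between dimension and sample size. In their leukemia study they combine the gene-sets by the Bonferroni correction. Their test thus allows any dimension, provided it is fixed in advance. This paper determines the worst-case price, over all correlation structures, of choosing the set in the chain from the data.

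For independent genes with equal variances the answer is classical. The statistics form a random walk, whose standardized maximum obeys the theorem of Darling and Erdős (1956). This underlies the adaptive Neyman test of Fan (1996). Fan and Lin (1998) treat stationary errors by decorrelating them, and Zhong, Chen and Xu (2013) obtain a related limit for a maximum over thresholds under weak dependence. Spokoiny and Willrich (2019) calibrate ordered families of quadratic statistics jointly by resampling.

Less is known about explicit corrections under arbitrary correlation. Wang and Xu (2022) remove the eigenvalue condition from the Chen–Qin test for a single set. Šidák (1967) shows that independence is least favorable for a maximum of absolute values. Jin, Ke and Wang (2026) use Royen's (2014) Gaussian correlation inequality to control the size of high-dimensional tests under any correlation. Applied directly to a chain, these inequalities charge for all $q$ tests.

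We show that, for exact $P$-values in the Gaussian model, the effective number of tests is at most $\{2+o(1)\}L\log L$ as $L\to\infty$. Here $L$ is the logarithm of the ratio between the last and the first standard deviation. The constant is attained by independent genes, and nothing is assumed about $q$ or the covariance. In particular the statistics need not be asymptotically normal, so no invariance principle is available. The proof combines a last-passage decomposition with the inequalities of Royen and Ehrhard, and it covers every nonconstant even convex score with finite variance.

Section 2 describes the test, and Section 3 states the results. Section 4 discusses their use for gene-sets. The proofs are in Section 5.

## 2. Test statistic

Let $X_{i1},\ldots,X_{in_i}$, $i=1,2$, be independent random samples in $R^p$ with means $\mu_i$ and covariances $\Sigma_i$, and let $n=n_1+n_2$. We write $x^{\mathcal S}$ for the subvector of $x$ indexed by $\mathcal S$. The Chen–Qin statistic for $\mathcal S_k$ is

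$$T_{nk}=\sum_{i=1}^2\frac{\sum_{j\ne j'}\langle X_{ij}^{\mathcal S_k},X_{ij'}^{\mathcal S_k}\rangle}{n_i(n_i-1)}-2\frac{\sum_{j,j'}\langle X_{1j}^{\mathcal S_k},X_{2j'}^{\mathcal S_k}\rangle}{n_1n_2}.$$

Let $\Omega=\Sigma_1/n_1+\Sigma_2/n_2$, assumed to have a positive diagonal. Denote by $\Omega_k$ its submatrix for $\mathcal S_k$, and by $\lambda_k$ the largest eigenvalue of $\Omega_k$. Put

$$\sigma_k^2=2\operatorname{tr}(\Omega_k^2),\qquad L=\log(\sigma_q/\sigma_1).\tag{2.1}$$

The multiplicity correction comes from the stationary Gaussian process $U$ with mean zero and covariance $e^{-|u-u'|}$. This is standardized Brownian motion, observed at time $e^{2u}$. Fix $\alpha\in(0,1/2)$, and let $t_\alpha(L)$ be the upper $\alpha$ quantile of $\max_{[0,L]}U$. It is positive, continuous and nondecreasing in $L$.

Let $\varphi$ and $\Phi=1-\bar\Phi$ be the standard normal density and distribution function. As $t\to\infty$ [Leadbetter, Lindgren and Rootzén (1983), Chapter 12],

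$$P\Big(\max_{[0,L]}U>t\Big)\sim Lt\varphi(t)\ \text{ for fixed } L>0,\qquad P\Big(\max_{[0,L]}U>t\Big)\to1-e^{-\tau}\ \text{ if } Lt\varphi(t)\to\tau.\tag{2.2}$$

Hence, as $L\to\infty$, the value $t=t_\alpha(L)$ satisfies

$$Lt\varphi(t)\to-\log(1-\alpha),\qquad \bar\Phi(t)\sim\frac{-\log(1-\alpha)}{2L\log L}.\tag{2.3}$$

Each set is tested at level $\bar\Phi\{t_\alpha(L)\}$. Since $T_{nk}$ may be far from normal, we estimate its null quantiles with multipliers. List the $n$ vectors $X_{1j}^{\mathcal S_k}/n_1$ and $-X_{2j}^{\mathcal S_k}/n_2$, form their Gram matrix, and set its diagonal to zero. Let $g(i)\in\{1,2\}$ be the sample to which the $i$th vector belongs. Let $\mathcal A$ be the space of matrices with zero diagonal and off-diagonal entries of the form $u_{i,g(j)}+u_{j,g(i)}$. Define $\hat G_k$ as the least-squares residual of the Gram matrix after projection on $\mathcal A$. This is a two-sample form of the $\mathcal U$-centering of Székely and Rizzo (2014). Shifting either sample adds an element of $\mathcal A$, so $\hat G_k$ is free of $\mu_1$ and $\mu_2$.

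Let $\xi\sim N(0,I_n)$ be independent of the data, and let $\hat c_k(t)$ be the conditional $\Phi(t)$-quantile of $\xi'\hat G_k\xi$. Put $\hat L=\log_+(\|\hat G_q\|_F/\|\hat G_1\|_F)$, with $\hat L=0$ if either norm vanishes. The procedure is to

$$\text{reject every } H_{0k} \text{ for which } T_{nk}>\hat c_k\{t_\alpha(\hat L)\}.\tag{2.4}$$

## 3. Main results

We begin with the Gaussian model. Let $Z_1,\ldots,Z_p$ be jointly normal, with standard normal margins and any correlation matrix, possibly singular. Let $f$ be an even, convex, nonconstant function with $Ef^2(Z_1)<\infty$. For weights $w_l>0$, define

$$V_k=\sum_{l\in\mathcal S_k}w_l\{f(Z_l)-Ef(Z_l)\},\qquad\sigma_k^2=\operatorname{Var}(V_k),\qquad L=\log(\sigma_q/\sigma_1).\tag{3.1}$$

The Gaussian counterpart of $T_{nk}$ is $\|D^{\mathcal S_k}\|^2-\operatorname{tr}(\Omega_k)$ with $D\sim N(0,\Omega)$. This is the case $f(x)=x^2$, $w_l=\Omega_{ll}$, for which (3.1) agrees with (2.1). Sums of absolute values and Fisher's combination of two-sided $P$-values are also covered.

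Let $c_k(t)=\inf\{y:P(V_k\le y)\ge\Phi(t)\}$ be the exact critical value at level $\bar\Phi(t)$. For large $t$ these values are positive, and we put

$$\Lambda(t)=\log\Big\{\max_kc_k(t)\Big/\min_kc_k(t)\Big\}.$$

**THEOREM 1.** *There are constants $t_1$ and $C$, depending only on $f$, such that for every correlation matrix, all weights, every chain and all $t\ge t_1$,*

$$P\{V_k\le c_k(t)\text{ for all }k\}\ \ge\ \exp\big[-\varphi(t)\{t\Lambda(t)+C\Lambda(t)+C\}\big].\tag{3.2}$$

*Moreover, $\Lambda(t)\le L+t^2$.*

The coefficient of $t\Lambda(t)$ cannot be reduced. Take independent $Z_l$, equal weights, and one set of each size between $p_0$ and $e^{2L}p_0$. As $p_0\to\infty$, we have $c_k(t)/\sigma_k\to t$ uniformly in $k$. Hence $\Lambda(t)\to L$, and Donsker's theorem gives

$$P\{V_k>c_k(t)\text{ for some }k\}\to P\Big(\max_{[0,L]}U>t\Big).\tag{3.3}$$

By (2.2), this limit is asymptotic to $Lt\varphi(t)$. The next theorem expresses the same sharpness at a fixed error rate, and extends the bound to infinite chains.

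**THEOREM 2.** *Fix $f$ as above.*

(i) *Let $\pi(L)$ be the supremum of $P[V_k>c_k\{t_\alpha(L)\}\text{ for some }k]$ over all dimensions, correlation matrices, weights and chains with $\log(\sigma_q/\sigma_1)\le L$. Then $\pi(L)\ge\alpha$ for every $L$, and $\pi(L)\to\alpha$ as $L\to\infty$.*

(ii) *Consider an infinite Gaussian sequence and an infinite chain of finite sets with $\sigma_k\to\infty$. Let $h$ be positive, nondecreasing and unbounded, with $\int_1^\infty h(u)\varphi\{h(u)\}\,du<\infty$. Then, almost surely, $V_k>c_k\{h(\log\sigma_k)\}$ for only finitely many $k$.*

The integral in (ii) is the one in Kolmogorov's test for Brownian motion. On the $P$-value scale, the upper-class half of that test therefore holds under every correlation structure.

Two features of these statements are needed.

- The $P$-value scale cannot be replaced by $V_k/\sigma_k$. With independent $Z_l$, $f(x)=x^2$, $w_l=2^l$ and $\mathcal S_k=\{1,\ldots,k\}$, the maximum of $V_k/\sigma_k$ has order $\log L$, whereas $t_\alpha(L)\sim\sqrt{2\log L}$.
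- Evenness cannot be dropped. With $f(x)=x$, suitable weights and correlations make the $V_k$ independent standard normal. There are then $q$ independent tests although $L=0$.

We now return to the two-sample problem, where the dimension, the chain and the populations may all change with $n$. We assume that $n_1/n$ stays bounded away from 0 and 1 and that, for a fixed $K$,

$$E\{a'(X_{i1}-\mu_i)\}^4\le K(a'\Sigma_ia)^2\qquad\text{for all } a\in R^p,\ i=1,2.\tag{3.4}$$

The factor model of Chen and Qin implies (3.4) with $K=3+|\Delta|$, where $\Delta$ is the excess kurtosis of the factors. Their condition (3.6), imposed on the largest set, implies

$$\operatorname{tr}(\Omega_q^4)=o\{\operatorname{tr}^2(\Omega_q^2)\}.\tag{3.5}$$

**THEOREM 3.** *Assume (3.4), that $n_1/n$ is bounded away from 0 and 1, and that $L=O(n^{1/9})$ as $n\to\infty$.*

(i) *If either $L\to\infty$ or (3.5) holds, the probability that (2.4) rejects at least one true hypothesis is at most $\alpha+o(1)$, whatever $\mu_1$ and $\mu_2$ are.*

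(ii) *Suppose that $L\to\infty$ and that, for a fixed $\gamma>0$ and some $k=k_n$,*

$$\|(\mu_1-\mu_2)^{\mathcal S_k}\|^2\ge(1+\gamma)\big(\sigma_k\sqrt{2\log L}+2\lambda_k\log L\big).\tag{3.6}$$

*Then (2.4) rejects $H_{0k}$ with probability tending to one.*

We do not claim that the exponent $1/9$ is the best possible. Nor do we claim validity for bounded $L$ when (3.5) fails.

## 4. Gene-set testing

Theorem 3 restricts the number and the sizes of the gene-sets only through $L$. If the diagonal entries of $\Omega$ differ by at most a factor $r$, then $L\le\log(rp)$ whatever the correlations are. If the eigenvalues of $\Omega$ have a bounded ratio, then $L=\frac12\log(|\mathcal S_q|/|\mathcal S_1|)+O(1)$. In that case $p$ is arbitrary, and only the ratio of the set sizes matters.

Consider a prespecified ranking of $p$ genes with comparable variances, cut at every possible length. The Bonferroni correction tests each cut at level $\alpha/p$. By (2.3), the level $\bar\Phi\{t_\alpha(L)\}$ is at least of order $1/(\log p\,\log\log p)$. Correspondingly, $\log L$ appears in (3.6) where the Bonferroni calculation gives $\log p$. Testing from the largest set downwards, as in Meinshausen (2008), needs no correction along a chain. It stops at once, however, if a signal in a small set is diluted in the largest one.

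An ontology is a union of chains. By Royen's inequality, the bounds (3.2) for different chains multiply, however the chains overlap. For a fixed number $w$ of chains, each satisfying the conditions of Theorem 3, one may apply (2.4) to each at level $\alpha/w$.

The chains must be specified without reference to the data. The guarantee for (2.4) is asymptotic, and we have not studied its finite-sample accuracy.

## 5. Technical details

The letter $C$ denotes constants that may change from line to line. In Sections 5.1 and 5.2 they depend only on $f$.

### 5.1. Consequences of convexity

Write $(Z_l)$ as a linear image of a standard normal vector $\zeta$, and put $V_0=0$. For $j<k$, the increment $V_k-V_j$ is an even convex function of $\zeta$ with mean zero.

Call a set *balanced* if it is closed, convex and symmetric about the origin. Royen (2014) proves that $P(\zeta\in A\cap A')\ge P(\zeta\in A)P(\zeta\in A')$ for balanced $A$ and $A'$. Integration over level sets gives, for balanced $A$,

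$$E\{u(\zeta);\zeta\notin A\}\ge0,\qquad E\{v(\zeta);\zeta\notin A\}\le P(\zeta\notin A)\,Ev(\zeta).\tag{5.1}$$

Here $u$ is any even convex function with mean zero, and $v\ge0$ is any function whose sets $\{v\ge x\}$, $x>0$, are balanced.

Ehrhard (1983) proves that $\Phi^{-1}\{P(\zeta\in A)\}$ is concave under Minkowski combinations of convex sets. Applied to sublevel sets, this shows that the $\Phi(t)$-quantile of a convex function of $\zeta$ is a convex function of $t$; compare Kwapień (1994). Thus each $c_k$ is convex, and $V_k$ has the law of $c_k(N)$, where $N$ is standard normal.

**LEMMA 1.** *The $\sigma_k$ are nondecreasing in $k$. There are $\kappa,t_0>0$, depending only on $f$, such that for $t_0\le s<t$,*

$$c_k(s)\ge\kappa\sigma_ks,\qquad c_k(t)-c_k(s)\ge\kappa\sigma_k(t-s).$$

*In particular, $P\{V_k>c_k(t)\}=\bar\Phi(t)$ for $t\ge t_0$.*

PROOF. Let $\rho_{lm}=EZ_lZ_m$ and $v_f=\operatorname{Var}f(N)$. The Hermite expansion of $f$ has only even terms, so

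$$0\le\operatorname{Cov}\{f(Z_l),f(Z_m)\}\le v_f\rho_{lm}^2.$$

This proves the first claim. The second Hermite coefficient $a=\operatorname{Cov}\{f(N),N^2\}/2$ is positive, because $f$ is nonconstant and nondecreasing in $|x|$.

Put $Q=\sum_{l\in\mathcal S_k}w_l(Z_l^2-1)$ and $\nu^2=EQ^2$. Then $EV_kQ=a\nu^2$ and $\sigma_k^2\le v_f\nu^2/2$. Every centered Gaussian quadratic form has kurtosis at most 15. Hölder's inequality therefore gives

$$a\nu^2\le2\nu\|V_k\|_{4/3}\le2\nu(\sigma_kE|V_k|)^{1/2}.$$

Thus $E|V_k|\ge\kappa_0\sigma_k$, where $\kappa_0=a^2/(2v_f)\le1/4$. Since $E(V_k)_+\ge\kappa_0\sigma_k/2$, the Cauchy–Schwarz inequality yields $P(V_k>\kappa_0\sigma_k/4)\ge\kappa_0^2/16$.

Define $t_0$ by $\bar\Phi(t_0)=\kappa_0^2/32$. Then $c_k(t_0)\ge\kappa_0\sigma_k/4$, while $c_k(0)\le Ec_k(N)=0$ by Jensen's inequality. Convexity gives the result with $\kappa=\kappa_0/(4t_0)$. □

The next lemma follows the argument of Newman and Wright (1982) for associated variables. Squares of normal variables need not be associated [Eisenbaum (2014)], and (5.1) replaces that assumption.

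**LEMMA 2.** *Let $V^*=\max_kV_k$. Then $P(V^*>x)\le E|V_q|^r/x^r$ for $x>0$ and $r\ge1$. Consequently $EV^*\le2\sigma_q$.*

PROOF. Let $\tau$ be the first $k$ with $V_k>x$, and let $\tau=\infty$ if there is none. The event $\{\tau<k\}$ is the complement of a balanced set. By (5.1),

$$E(V_q-V_\tau;\tau\le q)=\sum_kE(V_k-V_{k-1};\tau<k)\ge0.$$

Hence $xP(V^*>x)\le E(V_q;V^*>x)$, and Hölder's inequality gives the first claim. Integrating $\min(1,\sigma_q^2/x^2)$ gives the second. □

### 5.2. The crossing probability

The following lemma is the main step. Its first part counts last passages through the decrements of a future maximum, an idea familiar from ballot theorems [Takács (1967)].

**LEMMA 3.** *If $t\ge t_1$ and $\Lambda(t)\le1$, then*

$$P\{V_k>c_k(t)\text{ for some }k\}\le\varphi(t)\{t\Lambda(t)+C\}.$$

PROOF. Write $c_k=c_k(t)$, $\Lambda=\Lambda(t)$ and $\theta=1/t$. Define

$$d_k=\min_{j\ge k}c_j,\qquad R_k=\max_{j\ge k}\frac{V_j-c_j}{d_j},\qquad\eta=\frac{2\sigma_q}{d_1}.$$

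The $d_k$ are positive and nondecreasing, and the event of interest is $\{R_1>0\}$. By Lemma 1, $\eta\le2e/(\kappa t)$, which is at most $1/2$ for large $t_1$.

*Step 1: an averaged bound.* We show that

$$\int_0^\theta P(R_1>y)\,dy\le\bar\Phi(t)\{(1+\theta)\Lambda+\eta+\theta\}.\tag{5.2}$$

The left side is $E\chi(R_1)$, where $\chi(y)=\min(y_+,\theta)$. Put $b_k=c_k+\theta d_k$ and $M_k=\max_{j\ge k}(V_j-b_j)$. For $k<q$, let

$$D_k=M_k-M_{k+1}=\Big[\min_{j>k}\{b_j-b_k-(V_j-V_k)\}\Big]_+.$$

We claim that

$$\chi(R_k)-\chi(R_{k+1})\le I(V_k>c_k)\,D_k/d_{k+1}.\tag{5.3}$$

Suppose that the left side equals $x>0$, and let $y=\chi(R_k)\in(0,\theta]$. Then $R_k>R_{k+1}$, so $V_k\ge c_k+yd_k>c_k$. Also $\chi(R_{k+1})=y-x<\theta$, so $V_j\le c_j+(y-x)d_j$ for every $j>k$. Therefore

$$(V_k-b_k)-(V_j-b_j)\ge(\theta-y)(d_j-d_k)+xd_j\ge xd_{k+1}\qquad(j>k),$$

which proves (5.3).

Now $D_k$ is the positive part of an even concave function of $\zeta$, and $\{V_k\le c_k\}$ is balanced. By (5.1), $E\{I(V_k>c_k)D_k\}\le\bar\Phi(t)ED_k$. Since $E\chi(R_q)\le\theta\bar\Phi(t)$, summing (5.3) gives

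$$E\chi(R_1)\le\bar\Phi(t)\Big\{\theta+\sum_{k<q}ED_k/d_{k+1}\Big\}.$$

To bound the sum, note that $\min_{j\ge k}b_j=(1+\theta)d_k$, and put $e_k=EM_k+(1+\theta)d_k$. The $V_j$ are centered, so $e_k\ge0$ and $e_q=0$. By Lemma 2, $e_1\le EV^*\le2\sigma_q$. Hence

$$\begin{aligned}\sum_{k<q}\frac{ED_k}{d_{k+1}}&=\sum_{k<q}\frac{(1+\theta)(d_{k+1}-d_k)+e_k-e_{k+1}}{d_{k+1}}\\&\le(1+\theta)\log\frac{d_q}{d_1}+\sum_{k<q}\Big(\frac{e_k}{d_k}-\frac{e_{k+1}}{d_{k+1}}\Big)\le(1+\theta)\Lambda+\eta.\end{aligned}$$

This proves (5.2).

*Step 2: removing the average.* The variable $R_1$ is a convex function of $\zeta$, so its $\Phi(u)$-quantile $r(u)$ is convex in $u$. If $V^*\le2\sigma_q$, then $R_1\le\eta-1$. By Lemma 2 this happens with probability at least $3/4$, so $r(0)\le\eta-1$.

Write $P(R_1>0)=\bar\Phi(s)$. This probability lies between $\bar\Phi(t)$ and $1/4$, so $0<s\le t$. Since $r>0$ on $(s,\infty)$, we have $r(s)\ge0$. Convexity then gives $r(s+v)\ge v(1-\eta)/t$ for $v\ge0$.

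The normal hazard rate at $u\ge0$ is at most $u+1$. For $0\le y\le\theta$ we have $s+ty/(1-\eta)\le t+2$, and hence

$$P(R_1>y)\ge\bar\Phi\Big(s+\frac{ty}{1-\eta}\Big)\ge P(R_1>0)\exp\Big\{-\frac{t(t+3)y}{1-\eta}\Big\}.$$

Integrating over $y$ and using (5.2), we obtain

$$P(R_1>0)\le\frac{t(t+3)\bar\Phi(t)}{(1-\eta)(1-e^{-t})}\{(1+\theta)\Lambda+\eta+\theta\}.$$

The lemma follows from $t\bar\Phi(t)\le\varphi(t)$, $\eta+\theta\le C/t$ and $\Lambda\le1$. □

PROOF OF THEOREM 1. Group the indices by the integer part of $\log\{c_k(t)/\min_jc_j(t)\}$. There are at most $1+\Lambda(t)$ groups. Each is itself a chain, with logarithmic range $\Lambda_i\le1$, and $\sum_i\Lambda_i\le\Lambda(t)$.

By Lemma 3, the probability $p_i$ of a crossing in group $i$ is at most $\varphi(t)(t\Lambda_i+C)$. For large $t_1$, this gives $p_i\le1/2$ and $p_i^2\le\varphi(t)$. The event of no crossing in a group is balanced. By Royen's inequality, the left side of (3.2) is at least

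$$\prod_i(1-p_i)\ge\exp\Big\{-\sum_i(p_i+p_i^2)\Big\},$$

and (3.2) follows.

Finally, Lemma 1 and Chebyshev's inequality give $\kappa t\sigma_k\le c_k(t)\le\sigma_k\bar\Phi(t)^{-1/2}$. Thus $\Lambda(t)\le L+t^2$ for large $t_1$. □

PROOF OF THEOREM 2. The inequality $\pi(L)\ge\alpha$ follows from (3.3). For large $t$, Theorem 1 bounds every crossing probability by

$$1-\exp\big[-\varphi(t)\{(t+C)(L+t^2)+C\}\big].\tag{5.4}$$

This tends to $\alpha$ whenever $t\to\infty$ and $Lt\varphi(t)\to-\log(1-\alpha)$. By (2.3), part (i) follows.

For (ii), we may replace $h(u)$ by $\min\{h(u),\sqrt u\}$, which preserves the hypotheses. Apply (5.4) to the finitely many $k$ with $2^i\le\log\sigma_k<2^{i+1}$, at the value $t=h(2^i)$. For large $i$, the probability of a crossing among these $k$ is at most

$$C2^ih(2^i)\varphi\{h(2^i)\}\le2C\int_{2^{i-1}}^{2^i}h(u)\varphi\{h(u)\}\,du.$$

The Borel–Cantelli lemma completes the proof. □

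### 5.3. Transfer to the two-sample statistic

Constants may now depend on $K$ and on the bounds for $n_1/n$. Call independent centered vectors $Y_1,\ldots,Y_n$ *regular* if they satisfy the moment inequality (3.4) with a fixed constant, and if $\operatorname{Cov}(Y_i)\le C\Omega/n$, where $\Omega=\sum_i\operatorname{Cov}(Y_i)$. For a set $B$ of coordinates and $D\sim N(0,\Omega)$, put

$$W(B)=\sum_{i\ne j}\langle Y_i^B,Y_j^B\rangle,\qquad V(B)=\|D^B\|^2-\operatorname{tr}(\Omega_B),\qquad\sigma^2(B)=2\operatorname{tr}(\Omega_B^2).$$

For $0<\varepsilon\le1$, call $F:R^m\to[0,1]$ *$\varepsilon$-smooth* if its $j$th derivative in any direction $h$ is bounded by $C(|h|_4/\varepsilon)^j$ for $j=1,2,3$. Here $|h|_4$ is the $\ell_4$ norm.

Take a smooth $\psi$ with values in $[0,1]$, with $\psi(0)=0$ and $\psi=1$ on $[1,\infty)$. By Hölder's inequality, $F_b(x)=\psi\{\varepsilon^{-4}\sum_r(x_r-b_r)_+^4\}$ is $\varepsilon$-smooth. It satisfies

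$$I(x_r\ge b_r+\varepsilon\text{ for some }r)\le F_b(x)\le I(x_r>b_r\text{ for some }r).\tag{5.5}$$

**LEMMA 4.** *For regular vectors and $i\neq j$,*

$$E\langle Y_i^B,Y_j^B\rangle^4\le C\sigma^4(B)/n^4,\qquad EW^4(B)\le C\sigma^4(B).$$

*For any sets $B_1,\ldots,B_m$ and any $\varepsilon$-smooth $F$,*

$$\big|EF[\{W(B_r)/\sigma(B_r)\}_r]-EF[\{V(B_r)/\sigma(B_r)\}_r]\big|\le C\varepsilon^{-3}m^{3/4}n^{-1/2}.$$

PROOF. The inequality (3.4) is preserved under sums of independent centered vectors, with constant $\max(K,3)$. Let $Y$ and $\tilde Y$ be independent and satisfy it, with covariances $A$ and $\tilde A$. Conditioning on $Y$, then diagonalizing $\tilde A$ and using Minkowski's inequality, gives

$$E\langle Y,\tilde Y\rangle^4\le CE(Y'\tilde AY)^2\le C\operatorname{tr}^2(A\tilde A).\tag{5.6}$$

This proves the first bound. Next, $W(B)$ is the average over all $J\subset\{1,\ldots,n\}$ of $4\langle\sum_{i\in J}Y_i^B,\sum_{j\notin J}Y_j^B\rangle$. So (5.6) also proves the second.

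For the last bound we use Lindeberg's method, replacing the $Y_i$ one at a time by normal vectors with the same covariances. The vector $Y_i$ enters the $r$th argument of $F$ only through

$$h_r=2\Big\langle Y_i^{B_r},\sum_{j\ne i}Y_j^{B_r}\Big\rangle\Big/\sigma(B_r).$$

The first two conditional moments of $h$ are unchanged by the replacement. By (5.6), $Eh_r^4\le C/n^2$, so $E|h|_4^3\le Cm^{3/4}n^{-3/2}$. The $n$ Taylor remainders thus total at most $C\varepsilon^{-3}m^{3/4}n^{-1/2}$.

When all the $Y_i$ are normal, take $D=\sum_iY_i$. Then $V(B)-W(B)=\sum_i(\|Y_i^B\|^2-E\|Y_i^B\|^2)$ is a centered Gaussian quadratic form with variance at most $C\sigma^2(B)/n$. This difference costs at most a further $C\varepsilon^{-1}m^{1/4}n^{-1/2}$. □

From now on the $Y_i$ are the vectors $(X_{1j}-\mu_1)/n_1$ and $-(X_{2j}-\mu_2)/n_2$, which are regular. Write $W_k=W(\mathcal S_k)$ and $V_k=V(\mathcal S_k)$. Let $G_k$ be the Gram matrix of the $Y_i^{\mathcal S_k}$ with its diagonal set to zero.

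Let $T^\circ(B)$ be the Chen–Qin statistic of the centered data on $B$, and write $T_k^\circ=T^\circ(\mathcal S_k)$. Under $H_{0k}$ we have $T_{nk}=T_k^\circ$. The difference $T^\circ(B)-W(B)$ is the sum of the two within-sample parts of $W(B)$, divided by $n_1-1$ and $n_2-1$ respectively. By Lemma 4,

$$\|T^\circ(B)\|_4\le C\sigma(B),\qquad\|T^\circ(B)-W(B)\|_4\le C\sigma(B)/n.\tag{5.7}$$

The entries of $G_k$ above the diagonal are centered and uncorrelated, with variances at most $C\sigma_k^2/n^2$. The matrix $G_k-\hat G_k$ is the projection of $G_k$ on $\mathcal A$, whose dimension is at most $2n$. Hence

$$E\|G_k-\hat G_k\|_F^2\le C\sigma_k^2/n.\tag{5.8}$$

Furthermore, $2E\|G_k\|_F^2=\sigma_k^2\{1+O(1/n)\}$. Only $O(n^3)$ pairs of entries share an index, so $\operatorname{Var}(\|G_k\|_F^2)\le C\sigma_k^4/n$ by Lemma 4. Taking $k=1$ and $k=q$, we conclude that

$$\hat L-L\xrightarrow{p}0.\tag{5.9}$$

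For a mesh $\delta\le1$, group the indices into *cells* by the integer part of $\delta^{-1}\log(\sigma_k/\sigma_1)$. There are $m\le1+L/\delta$ cells. Let $j(k)$ be the first index in the cell of $k$, and call these first indices the *grid*. Since $\operatorname{tr}(\Omega_B^2)$ is a sum of squared entries,

$$\sigma^2(\mathcal S_k\setminus\mathcal S_j)\le\sigma_k^2-\sigma_j^2\qquad(j<k).\tag{5.10}$$

For $j=j(k)$, the right side is at most $C\delta\sigma_j^2$.

**LEMMA 5.** *Let $L=O(n^{1/9})$, $\varepsilon=1/\log n$ and $\delta=n^{-1/8}$. Let $t=t_n\ge0$ be nonrandom with $\bar\Phi(t)\ge n^{-1/8}$. With probability tending to one, for all $k$ and $j=j(k)$,*

$$c_j(t-\varepsilon)-2\varepsilon\sigma_j\le\hat c_k(t)\le c_j(t+\varepsilon)+2\varepsilon\sigma_j.\tag{5.11}$$

*Moreover,*

$$P\{T_k^\circ>\hat c_k(t)\text{ for some }k\}\le P\{V_k>c_k(t-\varepsilon)-4\varepsilon\sigma_k\text{ for some }k\}+o(1).\tag{5.12}$$

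PROOF. Here $m=O(n^{17/72})$, so $m\delta^2=mn^{-1/4}=O(n^{-1/72})$. A star denotes conditioning on the data.

We use Theorem 1 of Móricz (1976). It states that if $E|s_k-s_j|^4\le(v_k-v_j)^2$ for all $j<k$ in a block of indices, with $v$ nondecreasing, then the largest deviation of $s_k$ from its first value has fourth moment at most $C(v_{\rm last}-v_{\rm first})^2$.

By (5.7) and (5.10), this applies to $T_k^\circ$ with $v_k=C\sigma_k^2$. It also applies to $\xi'G_k\xi$, which is $W_k$ for the regular vectors $\xi_iY_i$. For a symmetric $M$ with zero diagonal, $4\|M\|_F^4\le E^*(\xi'M\xi)^4$. In the cell with first index $j$ we therefore have

$$E\max_k|T_k^\circ-T_j^\circ|^4+E\max_k\|G_k-G_j\|_F^4\le C\delta^2\sigma_j^4.$$

Also $\|\hat G_k-\hat G_j\|_F\le\|G_k-G_j\|_F$. Combine these bounds with (5.7) and (5.8). Outside an event of probability at most $Cm(\delta^2\varepsilon^{-12}+n^{-1}\varepsilon^{-6})=o(1)$, we have, for all $k$ and $j=j(k)$,

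$$|T_k^\circ-W_j|\le\varepsilon\sigma_j,\qquad\|\hat G_k-G_j\|_F\le\varepsilon^3\sigma_j.\tag{5.13}$$

Under (5.13), the Hanson–Wright inequality gives, for large $n$,

$$P^*\{|\xi'(\hat G_k-G_j)\xi|>\varepsilon\sigma_j\}\le2\exp\{-1/(C\varepsilon^2)\}\le1/n.\tag{5.14}$$

To control the conditional law of $\xi'G_j\xi$, we use two independent copies $\xi$ and $\tilde\xi$, as in Hoeffding (1952). The vectors $(\xi_iY_i,\tilde\xi_iY_i)$ are regular, and their total covariance is block diagonal with both blocks equal to $\Omega$. Apply Lemma 4 to $F_b(x_1)F_b(x_2)$ and to $F_b(x_1)$, with scalar $b$. This gives

$$E\big\{E^*F_b(\xi'G_j\xi/\sigma_j)-EF_b(V_j/\sigma_j)\big\}^2\le C\varepsilon^{-3}n^{-1/2}.$$

For each grid index $j$, take $b=c_j(t+\varepsilon)/\sigma_j$ and $b=c_j(t-\varepsilon)/\sigma_j-\varepsilon$. All $2m$ differences are at most $\varepsilon\bar\Phi(t)/4$ in absolute value, outside an event of probability at most $Cm\varepsilon^{-5}n^{-1/4}=o(1)$. For large $n$,

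$$\bar\Phi(t+\varepsilon)\le(1-\varepsilon/2)\bar\Phi(t),\qquad\bar\Phi(t-\varepsilon)\ge(1+\varepsilon/2)\bar\Phi(t),\qquad1/n<\varepsilon\bar\Phi(t)/4.$$

By (5.5) and (5.14), $\xi'\hat G_k\xi$ then exceeds the upper end of (5.11) with conditional probability less than $\bar\Phi(t)$. It exceeds the lower end with conditional probability greater than $\bar\Phi(t)$. This proves (5.11).

Under (5.11) and (5.13), the event on the left of (5.12) forces $W_j>c_j(t-\varepsilon)-3\varepsilon\sigma_j$ for some grid index $j$. Lemma 4 and (5.5) now give (5.12), because $\varepsilon^{-3}m^{3/4}n^{-1/2}\to0$. □

PROOF OF THEOREM 3. By (5.9), choose $\eta_n\to0$ with $P(|\hat L-L|>\eta_n)\to0$. Put $t_n=t_\alpha\{(L-\eta_n)_+\}$. By (2.3), $\bar\Phi(t_n)\ge n^{-1/8}$ for large $n$. Up to $o(1)$, the probability of a false rejection is thus at most the right side of (5.12) with $t=t_n$. Passing to subsequences, we may assume that $L\to L_0\in[0,\infty]$.

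Suppose first that $L_0=\infty$. By Lemma 1, $c_k(t_n-\varepsilon)-4\varepsilon\sigma_k\ge c_k(t_n-C\varepsilon)$ for all $k$. Since $t_n\varepsilon\to0$, the value $t=t_n-C\varepsilon$ still satisfies $Lt\varphi(t)\to-\log(1-\alpha)$. The bound (5.4) therefore tends to $\alpha$.

Suppose next that $L_0<\infty$, so that (3.5) holds and $t_n\to t_*=t_\alpha(L_0)>0$. Then $\max_k\lambda_k=o(\sigma_1)$. A centered Gaussian quadratic form whose variance converges, and whose eigenvalues tend uniformly to zero, is asymptotically normal. Hence $c_k(t_n-\varepsilon)/\sigma_k\to t_*$ uniformly in $k$.

Fix $\beta\in(0,t_*)$, and now use a fixed mesh $\delta$. By (5.10) and Lemma 2 with $r=4$, applied within each cell,

$$P\{V_k-V_{j(k)}>\beta\sigma_{j(k)}\text{ for some }k\}\le C(1+L)\delta/\beta^4.$$

Off this event, and for large $n$, the event on the right of (5.12) implies $V_j/\sigma_j>t_*-2\beta$ at some grid index.

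The grid has bounded size. Along a further subsequence, the points $u_j=\log(\sigma_j/\sigma_1)$ converge in $[0,L_0]$, and the vector $(V_j/\sigma_j)$ has a normal limit. For $j<j'$, we have $\operatorname{Cov}(V_j,V_{j'})\ge\sigma_j^2$, so the correlation is at least $e^{-|u_j-u_{j'}|}$. By Slepian's inequality, the upper limit of the error rate is at most

$$P\Big(\max_{[0,L_0]}U>t_*-2\beta\Big)+C(1+L_0)\delta/\beta^4.$$

Letting $\delta\to0$ and then $\beta\to0$ proves (i).

For (ii), put $t=t_\alpha(L+1)$ and $x=-\log\bar\Phi(t+\varepsilon)$, so that $x\sim\log L$. Lemma 1 of Laurent and Massart (2000) states that $P(V_j\ge\sigma_j\sqrt{2x}+2\lambda_jx)\le e^{-x}$. For $j=j(k)$ we have $\sigma_j\le\sigma_k$ and $\lambda_j\le\lambda_k$. By (5.9) and (5.11), with probability tending to one,

$$\hat c_k\{t_\alpha(\hat L)\}\le\{1+o(1)\}\big(\sigma_k\sqrt{2\log L}+2\lambda_k\log L\big).$$

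Let $s_k$ denote the left side of (3.6). By Section 6.1 of Chen and Qin (2010), $ET_{nk}=s_k$ and $\operatorname{Var}(T_{nk})\le C\sigma_k^2+4\lambda_ks_k$. Under (3.6) this variance is $o(s_k^2)$. Hence $T_{nk}/s_k\xrightarrow{p}1$, and (ii) follows. □
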